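# Entropic regularization of martingale optimal transport: necessary and sufficient conditions for existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence for entropically regularized optimal transport follows by testing with the product of the marginals. A martingale constraint excludes this plan, and the existence of a feasible plan of finite entropy is a standing hypothesis in the theory of martingale Schrödinger bridges. We characterize this hypothesis for arbitrary marginals on $\mathbb R^d$ with finite first moments. It holds if and only if a discrete measure of finite Shannon entropy lies between the marginals in convex order. More precisely, the least such Shannon entropy is at most $\lceil d/2\rceil$ times the least relative entropy of a martingale plan, up to a logarithmic term, and any valid factor must grow with $d$. On the real line, we compute both quantities from the potential functions of the marginals up to a universal additive constant. For entropy with respect to the Lebesgue measure, a minimizer exists if and only if the marginals are in $L\log L$ and a logarithmic integral of the gap between them is finite. We finally show that solvability implies $\Gamma$-convergence to the unregularized problem on the line, and that this fails in every higher dimension.

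## 1 Introduction

Martingale optimal transport asks for the cheapest way to move a probability measure $\mu$ on $\mathbb R^d$ onto a probability measure $\nu$ such that the mass leaving each point keeps that point as its barycenter [3]. As in classical transport, an entropic penalty leads to algorithms of Sinkhorn type [7, 10]. The minimizer of the penalized problem, called the martingale Schrödinger bridge [22], is also of interest in itself, for instance in the calibration of models to option prices [13].

For classical transport, Clason, Lorenz, Mahler, and Wirth [9, Thm. 3.3] determined exactly when such a regularization is solvable: with entropy relative to the Lebesgue measure, both marginals must be in $L\log L$. Sufficiency comes from the feasibility of $\mu\otimes\nu$. This measure is a martingale plan only if $\mu$ is a point mass, and no condition on the two marginals separately can replace it. For example, if $\mu=\nu$ has a smooth density, then the only martingale plan is concentrated on the diagonal. In this work we find the joint condition on $(\mu,\nu)$ that is necessary and sufficient.

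**Notation and problem statement.** We write $\mu\preceq\nu$ if $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex Lipschitz functions $\varphi$. Throughout, $\mu\preceq\nu$ are probability measures on $\mathbb R^d$ with finite first moments. The set $\mathrm{MT}(\mu,\nu)$ of martingale plans consists of the couplings $\pi(dx,dy)=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ with $\int y\,d\pi_x(y)=x$ for $\mu$-almost every $x$. The mass of a measure $\rho$ is $|\rho|$, and $H(\cdot\,|\,\cdot)$ is the relative entropy. The Shannon entropy is $H(\eta)=-\sum_z\eta\{z\}\log\eta\{z\}$ if $\eta$ is purely atomic, and $H(\eta)=\infty$ otherwise. Constants denoted by $C$ depend only on the dimension.

For a bounded continuous cost $c$ and $\gamma>0$, we consider
$$
\inf_{\pi\in \mathrm{MT}(\mu,\nu)}\int c\,d\pi+\gamma H(\pi\,|\,\mu\otimes\nu)\tag{P}
$$
as well as the version with the penalty used in [9],
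$$
\inf_{\pi\in \mathrm{MT}(\mu,\nu)}\int c\,d\pi+\gamma\int\pi(\log\pi-1)\,d(x,y),\tag{P$_{\rm Leb}$}
$$
where the penalty is $\infty$ unless $\pi$ has a density. We call a problem *solvable* if it has a minimizer with finite value. The two central quantities are
$$
\mathsf I(\mu,\nu):=\inf_{\pi\in\mathrm{MT}(\mu,\nu)}H(\pi\,|\,\mu\otimes\nu),\qquad
\mathsf S(\mu,\nu):=\inf_{\mu\preceq\eta\preceq\nu}H(\eta).
$$
Our main result, Theorem 3.5, is that
$$
\mathsf I\le \mathsf S\le\lceil d/2\rceil\,\mathsf I+C\log(2+\mathsf I)
$$
with no further assumption on the marginals. Thus (P) is solvable exactly when some discrete measure of finite Shannon entropy lies between $\mu$ and $\nu$.

We then make the condition explicit in two settings: for all marginals on the line, and for $\nu\in L\log L$ in every dimension. For example, if $d=1$ and $u_\rho(z):=\int|z-x|\,d\rho(x)$, then (P$_{\rm Leb}$) is solvable if and only if
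$$
\mu,\nu\in L\log L\qquad\text{and}\qquad\int\log(u_\nu-u_\mu)\,d\mu>-\infty .
$$

**Related work.** The analysis of [9] was extended to other Orlicz spaces in [20], without a martingale constraint. Nutz and Wiesel [22] construct potentials for the martingale Schrödinger bridge on the line. Their Assumption 2.1 requires a martingale plan that is equivalent to $\mu\otimes\nu$ and has finite entropy. They characterize the existence of an equivalent plan by irreducibility, while finite entropy remains a hypothesis. The convergence result of [7] assumes a plan with bounded log-density, and the characterizations of the bridge on $\mathbb R^d$ in [2] assume $\mathsf I<\infty$.

The closest result that we know is due to Carlier, Malamut, and Sylvestre [5, Thm. 2.9 and its proof]. They obtain a martingale plan of finite entropy if the marginals are compactly supported and irreducible and $\operatorname{supp}\mu$ lies in the interior of the convex hull of $\operatorname{supp}\nu$. They also study vanishing regularization, which for classical transport is treated in [4, 9]. The radius used in Section 5 is a pointwise counterpart of their $W_\infty$-stability. We are not aware of an earlier necessary and sufficient condition, even for $d=1$.

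Discretizations that respect the convex order are studied in [16]. The comparison of $\mathsf S$ with $\mathsf I$ resembles that of exact common information with mutual information, which Li and El Gamal [18] carried out for log-concave densities.

Our proof of Theorem 3.5 borrows several ideas. Encoding a point by the index of the first acceptable term in a random sequence comes from channel simulation [14, 19]. Covering small halfspaces by means of the facets of a random polytope is a technique of Clarkson and Shor [8]. Meeting many convex sets with few points is the theme of weak $\varepsilon$-nets [1]. The example in Proposition 3.6 applies a standard quadratic lifting (see [12]) to a grid of Elekes type [11]. The chord construction in Section 4 goes back to Chacon and Walsh [6].

**Organization.** Section 2 collects the tools. Section 3 proves the main estimate and shows that its factor has to depend on the dimension. Section 4 computes the value on the line, and Section 5 treats marginals in $L\log L$. The limit $\gamma\to0$ is the subject of Section 6.

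## 2 Review of entropy, convex order, and random sampling

By Strassen's theorem [24], $\mu\preceq\nu$ is equivalent to $\mathrm{MT}(\mu,\nu)\ne\emptyset$. This set is convex and weakly compact [3].

For $(X,Y)$ with law $\pi$ and marginals $\mu,\nu$, the mutual information is $I(X;Y)=H(\pi\,|\,\mu\otimes\nu)$. We write $H(Z)$ for the Shannon entropy of the law of $Z$. The following facts can be found in [23]. Relative entropy is jointly weakly lower semicontinuous, and hence so is $H(Z)=I(Z;Z)$. For a Markov chain $X\to Z\to Y$, the data processing inequality gives $I(X;Y)\le I(X;Z)\le H(Z)$. For probability measures $\sigma$ and discrete random variables $W$,
$$
\int H(\pi_x\,|\,\sigma)\,d\mu(x)=I(X;Y)+H(\nu\,|\,\sigma),\qquad I(X;Y)\le H(W)+I(X;Y\,|\,W).\tag{2.1}
$$
Finally, if $f$ is bounded above and $\pi$-integrable (the value $-\infty$ is allowed), then
$$
H(\pi\,|\,\mu\otimes\nu)\ge\int f\,d\pi-\log\int e^f\,d(\mu\otimes\nu).\tag{2.2}
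$$

**Lemma 2.1.**

(i) *The infimum defining $\mathsf I$ is attained. Problem* (P) *is solvable if and only if $\mathsf I(\mu,\nu)<\infty$, and its minimizer is then unique.*

(ii) *It holds that $\mathsf I\le\mathsf S$.*

(iii) *$\mathsf S$ is lower semicontinuous under convergence of both marginals in the Wasserstein distance $W_1$.*

*Proof.* Part (i) follows from compactness, lower semicontinuity, and strict convexity.

For (ii), let $\mu\preceq\eta\preceq\nu$. Gluing two martingale plans gives a Markov martingale $X\to Z\to Y$ with marginals $\mu,\eta,\nu$, and $I(X;Y)\le H(\eta)$.

For (iii), let $\mu_n\preceq\eta_n\preceq\nu_n$ with $\mu_n\to\mu$ and $\nu_n\to\nu$. Testing with $(|z|-R)^+$ shows that $(\eta_n)$ is relatively compact in $W_1$. Every cluster point lies between $\mu$ and $\nu$, and $H$ is lower semicontinuous. ∎

**Lemma 2.2.** *Let $K\ge0$ and $N\ge1$ be integer-valued random variables. Then*
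$$
H(K)\le1+\log(1+\mathbb EK),\qquad H(N)\le \mathbb E\log N+1+\log(2+\mathbb E\log N).
$$

*Proof.* Compare the law of $K$ with the geometric law of the same mean. Compare the law of $N$ with $n^{-s}/\zeta(s)$ for $s=1+1/(1+\mathbb E\log N)$, and use $\zeta(s)\le1+1/(s-1)$. ∎

We also need Helly's theorem and four other classical results. They are Rado's centerpoint theorem and McMullen's upper bound theorem (see [21, Secs. 1.4 and 5.5]), the theorem of Vapnik and Chervonenkis [25], and the $\varepsilon$-net theorem [15].

**Proposition 2.3.** *Let $\rho$ be a finitely supported probability measure on $\mathbb R^p$.*

(i) *There is a point $z$, called a centerpoint, such that every closed halfspace containing $z$ has $\rho$-mass at least $1/(p+1)$.*

(ii) *The convex hull of $n$ points in $\mathbb R^p$ is an intersection of at most $Cn^{\lfloor p/2\rfloor}$ closed halfspaces.*

(iii) *For $\varepsilon>0$ there is $m=m(p,\varepsilon)$ such that, with probability at least $1/2$, the empirical measure of $m$ independent samples from $\rho$ differs from $\rho$ by at most $\varepsilon$ on every closed halfspace.*

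(iv) *With probability at least $3/4$, every open halfspace that contains none of $n$ independent samples from $\rho$ has $\rho$-mass at most $C\log(2n)/n$.*

No general position is needed in (ii). A lower-dimensional hull requires at most $2p$ additional halfspaces to describe its affine span.

## 3 Existence for arbitrary marginals

To bound $\mathsf S$, we cut the conditional laws $\pi_x$ into pieces whose barycenters belong to one common list of points, such that most of the mass uses early entries of the list. This requires a plan with some geometric structure, which we obtain by approximation.

We call a martingale plan a *finite Gibbs plan* if its marginals $\mu,\nu$ are finitely supported and
$$
\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=\exp\big(a(x)+\theta(x)\cdot y+\psi(y)\big)\quad\text{on }\operatorname{supp}\mu\times\operatorname{supp}\nu\tag{3.1}
$$
for some real-valued $a,\psi$ and $\mathbb R^d$-valued $\theta$.

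**Lemma 3.1.** *There are finite Gibbs plans $\pi_n\in\mathrm{MT}(\mu_n,\nu_n)$ such that $\mu_n\to\mu$ and $\nu_n\to\nu$ in $W_1$ and $H(\pi_n\,|\,\mu_n\otimes\nu_n)\le\mathsf I(\mu,\nu)$.*

*Proof.* Let $(X,Y)$ attain $\mathsf I(\mu,\nu)$. Choose Borel maps $q_n:\mathbb R^d\to\mathbb R^d$ with finite range such that $|q_n(z)|\le|z|$ and $q_n(z)\to z$. Using an independent coin, let $Y_n$ equal $q_n(Y)$ with probability $1-1/n$, and an independent copy of $q_n(Y)$ otherwise. Set $X_n:=\mathbb E[Y_n\,|\,q_n(X)]$.

Then $Y_n\to Y$ in $L^1$. Since $\mathbb E[Y\,|\,q_n(X)]=\mathbb E[X\,|\,q_n(X)]$, we also have
$$
\|X_n-X\|_1\le\|Y_n-Y\|_1+2\|X-q_n(X)\|_1\to0 .
$$
The law of $(X_n,Y_n)$ is a martingale plan with finitely supported marginals $\mu_n,\nu_n$. It dominates $\frac1n\mu_n\otimes\nu_n$, and $I(X_n;Y_n)\le I(X;Y)$ by data processing.

Let $\pi_n$ attain $\mathsf I(\mu_n,\nu_n)$. A strictly positive plan is feasible and $t\log t$ has slope $-\infty$ at $0$, so $\pi_n$ is strictly positive on $\operatorname{supp}\mu_n\times\operatorname{supp}\nu_n$. The Lagrange multiplier rule for the finitely many affine constraints gives (3.1). ∎

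From now on, set $\kappa:=\lceil d/2\rceil$ and $\alpha:=1/(2(d+1)^2)$. Let $m=m(d,1/(2d+2))$ be as in Proposition 2.3 (iii). For a nonzero finitely supported measure $\rho$, define
$$
\operatorname{core}\rho:=\{\text{barycenter of }\sigma:\ 0\le\sigma\le\rho,\ |\sigma|=\alpha|\rho|\}.
$$
This is a zonoid trimmed region in the sense of [17].

**Lemma 3.2.** *If every closed halfspace containing $z$ has $\rho$-mass at least $\alpha|\rho|$, then $z\in\operatorname{core}\rho$.*

*Proof.* By linear programming duality,
$$
\max\Big\{|\sigma|:0\le\sigma\le\rho,\ \int(y-z)\,d\sigma(y)=0\Big\}=\min_{\theta\in\mathbb R^d}\int\big(1+\theta\cdot(y-z)\big)^+d\rho(y).
$$
The integral on the right is at least $\rho\{y:\theta\cdot(y-z)\ge0\}\ge\alpha|\rho|$. Scale a maximizer down to mass $\alpha|\rho|$. ∎

The next lemma is the key step. It provides a single random point that has a good chance of lying in the core of any measure of a given level.

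**Lemma 3.3.** *Let $\nu$ be finitely supported, $\psi:\operatorname{supp}\nu\to\mathbb R$, and $k\in\mathbb N_0$. Call a set of the form $\{y\in\operatorname{supp}\nu:a+\theta\cdot y+\psi(y)\ge0\}$ a cap. There is a finitely supported probability measure $Q_k$ on $\mathbb R^d$ such that*
$$
Q_k(\operatorname{core}\rho)\ge\frac1C\,e^{-\kappa k}\Big(\frac{|\rho|}{k+1}\Big)^m
$$
*for every nonzero measure $\rho\le e^{k+1}\nu$ that is concentrated on a cap $A$ with $\nu(A)\le e^{-k}$.*

*Proof.* We first construct a random set $B\subset\operatorname{supp}\nu$, whose law does not depend on $\rho$, such that with probability at least $e^{-\kappa k}/C$,
$$
\rho(B)\ge\frac{|\rho|}{d+1}\qquad\text{and}\qquad\nu(B)\le C(k+1)e^{-k}.\tag{3.2}
$$
For $k=0$, take $B=\operatorname{supp}\nu$. For $k\ge1$, lift each $y$ to $\hat y=(y,\psi(y))\in\mathbb R^{d+1}$. Draw $n=\lfloor e^k/2\rfloor\ge e^k/4$ independent samples from $\nu$, and let $P$ be the convex hull of their lifts. Since $\lfloor(d+1)/2\rfloor=\kappa$, Proposition 2.3 (ii) lets us write $P=\bigcap_iF_i$ with at most $Ce^{\kappa k}$ closed halfspaces $F_i$. Choose an index $i$ uniformly at random and set $B:=\{y\in\operatorname{supp}\nu:\hat y\notin F_i\}$.

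With probability at least $1-ne^{-k}-\frac14\ge\frac14$, no sample lies in $A$ and the conclusion of Proposition 2.3 (iv) holds for the lifted measure. On this event, every choice of $i$ satisfies the second inequality in (3.2). Moreover, the closed halfspace $\hat A\subset\mathbb R^{d+1}$ that defines $A$ is disjoint from $P$. By Helly's theorem, some subfamily of $\{\hat A,F_1,F_2,\dots\}$ with at most $d+2$ members has empty intersection. It contains $\hat A$ because $P\neq\emptyset$. Thus $\hat A$ is covered by the complements of at most $d+1$ of the $F_i$, and one of these gives the first inequality in (3.2). That index is chosen with probability at least $e^{-\kappa k}/C$, as required.

Given $B$, draw $m$ independent samples from $\nu_B:=\nu(\cdot\cap B)/\nu(B)$, and let $z$ be a centerpoint of their empirical measure. If $B$ is empty, put $z=0$. We select the $F_i$ and the centerpoint by fixed rules and define $Q_k$ as the law of $z$.

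Suppose that (3.2) holds. Then $\rho_B:=\rho(\cdot\cap B)/\rho(B)$ satisfies
$$
\rho_B\le\frac{e^{k+1}\nu(B)}{\rho(B)}\,\nu_B\le\frac{C(k+1)}{|\rho|}\,\nu_B .
$$
Consider the $m$-tuples whose empirical measure differs from $\rho_B$ by at most $1/(2d+2)$ on all closed halfspaces. They have $\rho_B^{\otimes m}$-measure at least $\frac12$, and therefore $\nu_B^{\otimes m}$-measure at least $\frac12\big(|\rho|/(C(k+1))\big)^m$. For such a tuple, every closed halfspace containing $z$ has $\rho$-mass at least $\rho(B)/(2d+2)\ge\alpha|\rho|$. Lemma 3.2 now gives $z\in\operatorname{core}\rho$. ∎

Each point of the core allows us to remove a fixed fraction of the mass. Repeating this exhausts the measure.

**Lemma 3.4.** *Let $z_1,z_2,\dots$ be independent with a common discrete law $Q$. Let $\rho\ne0$ be finitely supported, and let $q>0$ satisfy $Q(\operatorname{core}\sigma)\ge q(|\sigma|/|\rho|)^m$ for all nonzero measures $\sigma\le\rho$. Then there are a random decomposition $\rho=\sum_{j\ge1}\sigma_j$ and random indices $n_j$ such that, almost surely, $\sigma_j$ has barycenter $z_{n_j}$, and*
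$$
\mathbb E\sum_j|\sigma_j|\log n_j\le|\rho|\big(\log(1/q)+C\big).
$$

*Proof.* Set $\rho_1=\rho$ and $n_0=0$. Let $n_j$ be the first index after $n_{j-1}$ with $z_{n_j}\in\operatorname{core}\rho_j$. By a fixed rule, choose $\sigma_j\le\rho_j$ with mass $\alpha|\rho_j|$ and barycenter $z_{n_j}$, and put $\rho_{j+1}=\rho_j-\sigma_j$. Then $|\rho_j|=(1-\alpha)^{j-1}|\rho|$, so the $\sigma_j$ sum to $\rho$.

Conditionally on the past, $n_j-n_{j-1}$ is geometric with mean at most $q^{-1}(1-\alpha)^{-m(j-1)}$. Hence
$$
\mathbb E\log n_j\le\log\mathbb En_j\le\log\frac1q+\log j+m(j-1)\log\frac1{1-\alpha}.
$$
Multiply by $|\sigma_j|=\alpha(1-\alpha)^{j-1}|\rho|$ and sum over $j$. ∎

**Theorem 3.5 (existence).** *For all probability measures $\mu\preceq\nu$ on $\mathbb R^d$ with finite first moments,*
$$
\mathsf I(\mu,\nu)\le\mathsf S(\mu,\nu)\le\lceil d/2\rceil\,\mathsf I(\mu,\nu)+C\log\big(2+\mathsf I(\mu,\nu)\big).\tag{3.3}
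$$
*In particular,* (P) *is solvable if and only if there is a discrete probability measure $\eta$ with $\mu\preceq\eta\preceq\nu$ and $H(\eta)<\infty$.*

*Proof.* By Lemmas 2.1 and 3.1, it suffices to prove $\mathsf S(\mu,\nu)\le\kappa J+C\log(2+J)$ when $\pi\in\mathrm{MT}(\mu,\nu)$ is a finite Gibbs plan and $J=H(\pi\,|\,\mu\otimes\nu)$.

Let $g$ be the density (3.1), let $(X,Y)\sim\pi$, and set $K:=\lfloor\log^+g(X,Y)\rfloor$. Since $t\log t\ge-1/e$, we have $\mathbb EK\le J+1/e$. Let $\rho_{x,k}$ be the restriction of $\pi_x$ to $\{y:\lfloor\log^+g(x,y)\rfloor=k\}$, so that $\rho_{x,k}\le e^{k+1}\nu$. For $k\ge1$, this measure is concentrated on the cap $\{g(x,\cdot)\ge e^k\}$, whose $\nu$-mass is at most $e^{-k}$ by Markov's inequality. For $k=0$, we use the cap $\operatorname{supp}\nu$. Thus Lemma 3.3 applies to every nonzero measure below $\rho_{x,k}$.

Put $Q:=\sum_{k\ge0}Q_k/((k+1)(k+2))$. Each nonzero $\rho_{x,k}$ satisfies the hypothesis of Lemma 3.4 with
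$$
q=\frac{e^{-\kappa k}\,|\rho_{x,k}|^m}{C(k+2)^{m+2}} .
$$
Apply that lemma to all of these finitely many measures, using the same sequence $(z_n)$. Since $|\rho_{x,k}|=\mathbb P(K=k\,|\,X=x)$, some realization of the sequence gives decompositions $\rho_{x,k}=\sum_j\sigma_{x,k,j}$ and indices $n_{x,k,j}$ with
$$
\begin{aligned}
\sum_{x,k,j}\mu\{x\}\,|\sigma_{x,k,j}|\log n_{x,k,j}
&\le\kappa\,\mathbb EK+(m+2)\,\mathbb E\log(K+2)+mH(K\,|\,X)+C\\
&\le\kappa J+C\log(2+J).
\end{aligned}\tag{3.4}
$$
The last step uses Jensen's inequality, $H(K\,|\,X)\le H(K)$, and Lemma 2.2.

Fix this realization. We can generate $(X,Y)$ by drawing $(x,k,j)$ with probability $\mu\{x\}|\sigma_{x,k,j}|$, setting $X=x$, and drawing $Y$ from $\sigma_{x,k,j}/|\sigma_{x,k,j}|$. Let $N:=n_{x,k,j}$ and $Z:=z_N$. Then $Z$ is the conditional expectation of $Y$ given the triple $(x,k,j)$. Hence $(X,Z,Y)$ is a martingale, and the law of $Z$ lies between $\mu$ and $\nu$. The left-hand side of (3.4) equals $\mathbb E\log N$, so Lemma 2.2 yields
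$$
\mathsf S(\mu,\nu)\le H(Z)\le H(N)\le\kappa J+C\log(2+J).\qquad∎
$$

For $d\le2$, the two sides of (3.3) agree to leading order. The next result shows that this is impossible in high dimension.

**Proposition 3.6.** *Let $p\ge1$, $n\ge2$, and $d\ge(p+1)(p+4)/2-1$. There are finitely supported $\mu\preceq\nu$ on $\mathbb R^d$ with*
$$
\mathsf I(\mu,\nu)\le2\log n+\log(p+1),\qquad\mathsf S(\mu,\nu)\ge\big(2+\lceil p/2\rceil\big)\log n .
$$
*Consequently, for $d\ge4$ the factor $\lceil d/2\rceil$ in (3.3) cannot be replaced by any number smaller than $\max\{3/2,\sqrt{d/8}\}$.*

*Proof.* Write $[n]=\{1,\dots,n\}$. Let $s,a\in[n]^p$ and $t\in[n^2]$ be independent and uniform, and set $b=s\cdot a+t$. Let $\Phi(a,b)\in\mathbb R^d$ list all monomials of degree one and two in $(a,b)$ except $b^2$, padded with zeros. Let $\nu$ and $\mu$ be the laws of $Y=\Phi(a,b)$ and $X=\mathbb E[Y\,|\,s,t]$. Then
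$$
\mathsf I(\mu,\nu)\le I\big((s,t);(a,b)\big)=H(b\,|\,a)\le\log\big((p+1)n^2\big).
$$

Now let $\eta$ be discrete with $\mu\preceq\eta\preceq\nu$. Using martingale kernels, form a Markov chain $(s,t)\to X\to Z\to Y'$ with $Z\sim\eta$ and $Y'=\Phi(a',b')\sim\nu$. There are affine functions $\ell_{s,t}$ on $\mathbb R^d$ satisfying the polynomial identity $\ell_{s,t}(\Phi(a',b'))=b'^2-(b'-s\cdot a'-t)^2$. By the martingale property,
$$
\mathbb E\,\ell_{s,t}(Y')=\mathbb E\,\ell_{s,t}(X)=\mathbb E\,\ell_{s,t}(Y)=\mathbb E\,b^2=\mathbb E\,b'^2 .
$$
Hence $b'=s\cdot a'+t$ almost surely.

Fix an atom $z$ of $\eta$, and let $U$ and $V$ be the supports of $(s,t)$ and $(a',b')$ given $Z=z$. By conditional independence, $b'=s\cdot a'+t$ holds on all of $U\times V$. Let $j$ be the affine dimension of the set of vectors $a'$ occurring in $V$. Differences of vectors $s$ occurring in $U$ are orthogonal to differences of these $a'$, so the vectors $s$ lie in an affine subspace of dimension $p-j$. Furthermore, $a'$ determines $b'$ within $V$, and $s$ determines $t$ within $U$.

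An affine subspace of dimension $j$ contains at most $n^j$ points of $[n]^p$. Thus $\#V\le n^j$ and $\#U\le n^{p-j}$. Each value of $(s,t)$ or of $(a',b')$ has probability at most $n^{-p-2}$, so
$$
\eta\{z\}\le n^{\min\{j,p-j\}-p-2}\le n^{-2-\lceil p/2\rceil}.
$$
This proves the bound on $\mathsf S$.

Letting $n\to\infty$, we see that any valid factor is at least $1+\frac12\lceil p/2\rceil\ge\max\{3/2,(p+4)/4\}$. The largest $p$ allowed for a given $d\geq 4$ satisfies $(p+4)^2>2d$, which gives the last claim. ∎

*Remark 3.7.* The existence result extends to several periods. For a martingale $(X_0,\dots,X_T)$ with marginals $\mu_0\preceq\dots\preceq\mu_T$, the entropy relative to $\mu_0\otimes\dots\otimes\mu_T$ is $\sum_tI((X_0,\dots,X_{t-1});X_t)$. This is at least $\sum_tI(X_{t-1};X_t)$, with equality for Markov chains. The minimal entropy is therefore $\sum_t\mathsf I(\mu_{t-1},\mu_t)$.

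## 4 The value on the real line

In this section, $d=1$. For probability measures with the same mean, $\rho\preceq\sigma$ is equivalent to $u_\rho\le u_\sigma$. We set $D:=u_\nu-u_\mu\ge0$.

Call a compact interval $[a,b]$ *admissible* if the chord of $u_\mu$ over $[a,b]$ lies on or below the graph of $u_\nu$. Single points are admissible. Subintervals and limits of admissible intervals are admissible. Define
$$
\omega(x):=\sup\{\mu(J):J\ni x\text{ admissible}\},\qquad\mathsf L(\mu,\nu):=\int\log\frac1\omega\,d\mu .
$$
The function $\omega$ is Borel, since for $s>0$ the set $\{\omega>s\}$ is a union of nondegenerate intervals and finitely many points.

Splitting a unit mass at $x\in[a,b]$ between $a$ and $b$, keeping its mean, raises its potential at $z$ by
$$
G_{a,b}(x,z):=\frac{2\,(\min\{x,z\}-a)\,(b-\max\{x,z\})}{b-a}.
$$
We set $G_{a,b}(x,z)=0$ unless $x,z\in(a,b)$. Thus $[a,b]$ is admissible if and only if
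$$
\int G_{a,b}(x,z)\,d\mu(x)\le D(z)\qquad\text{for all }z.\tag{4.1}
$$
A *cell* is an interval, possibly a single point, all of whose compact subintervals are admissible.

**Lemma 4.1.** *Suppose that $\mu$ is concentrated on countably many disjoint cells, and let $W$ be the cell containing $X\sim\mu$. Then $\mathsf S(\mu,\nu)\le H(W)+\log2$.*

*Proof.* We first show that an unbounded cell has $\mu$-null interior. If $[a,b]$ is admissible for all $b>a$, then letting $b\to\infty$ gives $u_\mu(a)+z-a\le u_\nu(z)$ for $z\ge a$. Letting $z\to\infty$ gives $\mathbb E|a-X|\le\mathbb E(a-X)$, so $X\le a$ almost surely. Cells that are unbounded to the left are treated in the same way. We may therefore assume that all cells are bounded, and then their closures are admissible.

Obtain $Z$ by splitting $X$ between the endpoints of $W$, keeping its mean, and let $\eta$ be the law of $Z$. The cells are disjoint, so at most one of them contributes to $u_\eta(z)-u_\mu(z)$ for each $z$. By (4.1), $u_\mu\le u_\eta\le u_\nu$. Finally, $H(Z)\le H(W)+\log2$. ∎

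Let $N(x,y)\in\mathbb N_0\cup\{\infty\}$ be the supremum of the number of non-admissible compact intervals with disjoint interiors that fit between $x$ and $y$. On average, a martingale jumps over only few of them.

**Lemma 4.2.** *If the law of $(X,Y)$ is in $\mathrm{MT}(\mu,\nu)$, then $\mathbb E\,N(X,Y)\le2$.*

*Proof.* Let $[a,b]$ be non-admissible. Choose $z\in(a,b)$ violating (4.1) and set $s=\min\{z-a,b-z\}$. Since $G_{a,b}(\cdot,z)\le2s$, we have $D(z)<2s\,\mu((a,b))$. On the other hand,
$$
D(z)=\mathbb E\big[\,|Y-z|-\operatorname{sgn}(X-z)(Y-z)\big].
$$
The integrand is nonnegative, and it is at least $2s$ when $[a,b]$ lies between $X$ and $Y$. Hence
$$
\mathbb P\big([a,b]\text{ lies between }X\text{ and }Y\big)\le\mu((a,b)).\tag{4.2}
$$

Fix a finite set $F\subset\mathbb Q$. Let $\mathcal J$ be the family of non-admissible intervals with endpoints in $F$, and define $N_F$ like $N$ using only $\mathcal J$. Put $b_0=-\infty$. As long as possible, choose $J_{i+1}\in\mathcal J$ contained in $\{z\ge b_i\}$ with the smallest right endpoint, and call this endpoint $b_{i+1}$.

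For every $[a,b]\in\mathcal J$, the largest $i$ with $b_i\le a$ satisfies $b_{i+1}\in(a,b]$. So if $N_F(x,y)=n\geq1$, then at least $n$ of the points $b_i$, and hence at least $n-1$ of the intervals $J_i$, lie between $x$ and $y$. The $J_i$ have disjoint interiors, so (4.2) gives $\mathbb EN_F(X,Y)\le2$.

A non-admissible interval stays non-admissible when it is shrunk slightly. Therefore $N_F\uparrow N$ as $F\uparrow\mathbb Q$, and monotone convergence concludes the proof. ∎

**Theorem 4.3 (value on the line).** *For all probability measures $\mu\preceq\nu$ on $\mathbb R$ with finite first moments,*
$$
\mathsf L(\mu,\nu)-3\le\mathsf I(\mu,\nu)\le\mathsf S(\mu,\nu)\le\mathsf L(\mu,\nu)+2 .
$$
*In particular,* (P) *is solvable if and only if $\log\omega\in L^1(\mu)$.*

*Proof.* For $y\in\mathbb R$ and $n\in\mathbb N_0$, consider the sets
$$
\{x\ge y:N(x,y)=n\},\qquad\{x<y:N(x,y)=n\}.\tag{4.3}
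$$
They are intervals by monotonicity. They are also cells, since $N(\cdot,y)$ would change across a non-admissible subinterval.

*Lower bound.* On a cell $V$ we have $\omega\ge\mu(V)$, so $\int_V\min\{1/\omega,M\}\,d\mu\le1$ for every $M\ge1$. Set
$$
f(x,y):=\log\min\{1/\omega(x),M\}-N(x,y)\log\tfrac32 .
$$
Summing over the cells (4.3) gives $\int e^{f(x,y)}d\mu(x)\le2\sum_{n\ge0}(2/3)^n=6$ for every $y$. By (2.2) and Lemma 4.2, every martingale plan satisfies
$$
H(\pi\,|\,\mu\otimes\nu)\ge\int\log\min\{1/\omega,M\}\,d\mu-2\log\tfrac32-\log6 .
$$
Let $M\to\infty$ and note that $\log(27/2)<3$.

*Upper bound.* Assume $\mathsf L<\infty$. Since
$$
N(x,z)\le N(x,y)+N(y,z)+1,\tag{4.4}
$$
the relation $N(x,y)<\infty$ is an equivalence relation whose classes are intervals. Each admissible interval lies in a single class. As $\omega>0$ holds $\mu$-almost everywhere, $\mu$ is concentrated on the countably many classes of positive mass.

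In each of these classes, fix a point $y$ and partition the class into the cells (4.3). An admissible interval meets at most two of these cells, and they are adjacent. This follows from (4.4) if the interval lies on one side of $y$. If it contains $y$, it meets only the cells with $n=0$. Hence $\omega(x)$ is at most the total mass of the cell of $x$ and its two neighbors. With $W$ as in Lemma 4.1, Jensen's inequality gives
$$
H(W)-\mathsf L=\mathbb E\log\frac{\omega(X)}{\mu(W)}\le\log\mathbb E\,\frac{\omega(X)}{\mu(W)}\le\log3 .\tag{4.5}
$$
Lemma 4.1 yields $\mathsf S\le\mathsf L+\log6\le\mathsf L+2$. ∎

## 5 Existence in $L\log L$

We return to arbitrary $d$. A probability measure is in $L\log L$ if it has a density $f$ with $\int f\log^+f\,dx<\infty$. Let $\lambda$ be the probability measure with density proportional to $e^{-|y|}$. Given a finite first moment, $\int f\log^-f\,dx$ is finite, and membership in $L\log L$ is equivalent to finite entropy relative to $\lambda$. For every coupling,
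$$
H(\pi\,|\,\lambda\otimes\lambda)=H(\pi\,|\,\mu\otimes\nu)+H(\mu\,|\,\lambda)+H(\nu\,|\,\lambda).
$$
Hence (P$_{\rm Leb}$) is solvable if and only if $\mu,\nu\in L\log L$ and $\mathsf I(\mu,\nu)<\infty$. In that case it has the same minimizer as (P).

For convex $\varphi$, let $A_s\varphi(x)$ be the average of $\varphi-\varphi(x)$ over the ball $B(x,s)$. As a function of $s\ge0$, this is convex and nonnegative, and it vanishes at $0$. We measure the gap between the marginals at $x$ by
$$
r(x):=\max\Big\{s\in[0,1]:A_s\varphi(x)\le\int\varphi\,d(\nu-\mu)\ \text{ for all convex Lipschitz }\varphi\Big\}.
$$
This function is upper semicontinuous. For $d=1$ it suffices to test $\varphi=|\cdot-z|$, for which $A_s\varphi(x)=(s-|x-z|)_+^2/(2s)$. Since $D$ is $2$-Lipschitz, we obtain
$$
\min\{1,D/2\}\le r\le2D\qquad(d=1).\tag{5.1}
$$

**Lemma 5.1.** *Let $\rho$ be a probability measure with barycenter $x$, and let $w:=\min_{|\theta|=1}\int|\theta\cdot(y-x)|\,d\rho(y)$. If $\varphi\ge0$ is convex and $\varphi(x)=0$, then $\varphi\le\int\varphi\,d\rho$ on $B(x,w/2)$.*

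*Proof.* The compact convex set $\{\int(y-x)f(y)\,d\rho(y):0\le f\le1\}$ has support function
$$
\int(\theta\cdot(y-x))^+d\rho(y)=\frac12\int|\theta\cdot(y-x)|\,d\rho(y),
$$
so it contains $B(0,w/2)$. Each point of $B(x,w/2)$ is therefore the barycenter of $f\rho+(1-\int f\,d\rho)\delta_x$ for some $0\le f\le1$. Apply Jensen's inequality. ∎

**Theorem 5.2 (existence in $L\log L$).** *If $\log r\in L^1(\mu)$, then $\mathsf I(\mu,\nu)<\infty$. If $\nu\in L\log L$, the converse holds as well. Consequently,* (P$_{\rm Leb}$) *is solvable if and only if*
$$
\mu,\nu\in L\log L\qquad\text{and}\qquad\int\log r\,d\mu>-\infty .
$$
*For $d=1$, one may replace $r$ by $u_\nu-u_\mu$.*

*Proof.* Assume $\log r\in L^1(\mu)$. Let $X\sim\mu$, and given $X$, let $Z$ be uniform on $B(X,r(X))$. For convex Lipschitz $\varphi$,
$$
\mathbb E\varphi(Z)=\int\big(\varphi(x)+A_{r(x)}\varphi(x)\big)\,d\mu(x)\le\int\varphi\,d\nu .
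$$
Hence we can extend $(X,Z)$ to a Markov martingale $X\to Z\to Y$ with $Y\sim\nu$. By (2.1) with $\sigma=\lambda$,
$$
I(X;Y)\le I(X;Z)\le d\int\log\frac1r\,d\mu+\int|x|\,d\mu+C<\infty.\tag{5.2}
$$

Conversely, let $\nu\in L\log L$, and let $\pi$ be a martingale plan of finite entropy. By (2.1), $\int H(\pi_x\,|\,\lambda)\,d\mu<\infty$. Let $w(x)$ be the quantity of Lemma 5.1 for $\pi_x$, and let $\theta$ attain the minimum. The slab $\{y:|\theta\cdot(y-x)|\le2w(x)\}$ has $\pi_x$-mass at least $1/2$ and $\lambda$-mass at most $Cw(x)$. Data processing gives
$$
H(\pi_x\,|\,\lambda)\ge\frac12\log^+\frac1{Cw(x)}-\log2 ,
$$
and hence $\log^+(1/w)\in L^1(\mu)$.

Fix $t\in(0,1)$ and partition $\mathbb R^d$ into cubes $R$ of diameter $t$. Put $q_R:=\mu(R\cap\{w\ge4t\})$. If $x,x'\in R$ and $w(x')\ge4t$, then $B(x,t)\subset B(x',w(x')/2)$. Subtracting from a convex Lipschitz $\varphi$ a supporting affine function at $x'$ does not change $A_t\varphi$, so Lemma 5.1 gives
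$$
A_t\varphi(x)\le\int\varphi\,d\pi_{x'}-\varphi(x').
$$
The right-hand side is nonnegative for $\mu$-almost every $x'\in\mathbb R^d$. Integrating over $x'\in R\cap\{w\ge4t\}$ and using convexity in the radius, we find
$$
A_{q_Rt}\,\varphi(x)\le q_R\,A_t\varphi(x)\le\int\varphi\,d(\nu-\mu).
$$
Thus $r\ge q_Rt$ on $R$. At most $Ct^{-2d}$ cubes meet $B(0,1/t)$, and among them the values $q_R<t^{2d+1}$ sum to at most $Ct$. Therefore
$$
\mu\{r<t^{2d+2}\}\le\mu\{w<4t\}+\mu\{|x|>1/t\}+Ct .
$$
The right-hand side is integrable over $(0,1)$ with respect to $dt/t$, which shows $\log r\in L^1(\mu)$. The last assertion follows from (5.1). ∎

*Example 5.3.* Let $\mu$ be uniform on $[0,1]$. For $\beta>0$, set $D(x)=\varepsilon\exp(-(x(1-x))^{-\beta})$ on $(0,1)$, and let $\nu$ have density $1+D''/2$ on $[0,1]$. For small $\varepsilon>0$, this density is smooth and lies between $1/2$ and $3/2$. Moreover, $u_\nu-u_\mu=D$ is positive on $(0,1)$, so the pair is irreducible. Nevertheless, (P) and (P$_{\rm Leb}$) are solvable if and only if $\beta<1$.

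## 6 $\Gamma$-limit

On $\mathrm{MT}(\mu,\nu)$ with the weak topology, let $F_\gamma$ be the objective of (P), and let $F_0(\pi)=\int c\,d\pi$. The functionals $F_\gamma$ decrease as $\gamma\downarrow0$, so their $\Gamma$-limit is the lower semicontinuous envelope of their pointwise limit. This equals $F_0$ on the closure of the set of plans of finite entropy, and $\infty$ elsewhere. Thus $F_\gamma$ $\Gamma$-converges to $F_0$ exactly when these plans are dense.

On the line, density follows from the fact that solvability survives shrinking the gap $D$ by a constant factor.

**Lemma 6.1.** *Let $d=1$, $t\in(0,1]$, and $\mu\preceq\nu'$ with $u_{\nu'}-u_\mu\ge t(u_\nu-u_\mu)$. If $\mathsf I(\mu,\nu)<\infty$, then $\mathsf I(\mu,\nu')<\infty$.*

*Proof.* By Theorem 4.3 and (4.5), there is a partition into cells for $(\mu,\nu)$ with $H(W)<\infty$. As in Lemma 4.1, we may take the cells to be bounded. Consider one with endpoints $a<b$ and midpoint $o$. Put $\tau=1+t/2$, $M=\mu((a,o])$, and $F(x)=\mu([x,o])$. Up to a $\mu$-null set, the intervals
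$$
V_j:=\{x\in(a,o]:\tau^{-j-1}M<F(x)\le\tau^{-j}M\},\qquad j\ge0,
$$
cover $(a,o]$, and $\mu(V_j)\le\tau^{-j}M$.

For $a'<b'$ in $V_j$, we have $\mu((a',b'))\le F(a')-F(b')\le\frac t2F(b')$. Also, $G_{a,b}(x,z)\ge z-a$ for $a<z\le x\le o$. For $z\in[a',b']$, it follows that
$$
\int G_{a',b'}(x,z)\,d\mu(x)\le2(z-a)\,\mu((a',b'))\le t(z-a)F(b')\le t\int G_{a,b}(x,z)\,d\mu(x)\le tD(z).
$$
So $V_j$ is a cell for $(\mu,\nu')$.

Treat $(o,b)$ symmetrically, and keep any endpoint belonging to the original cell as a one-point cell. By the geometric decay of $\mu(V_j)$, the entropy of the refined partition given $W$ is bounded in terms of $t$ alone. Lemma 4.1 gives $\mathsf S(\mu,\nu')<\infty$. ∎

**Theorem 6.2 (convergence on the line).** *If $d=1$ and* (P) *is solvable, then $F_\gamma$ $\Gamma$-converges to $F_0$. In particular, the optimal values converge, and all cluster points of the minimizers minimize $F_0$.*

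*Proof.* Let $\pi,\bar\pi\in\mathrm{MT}(\mu,\nu)$, where $\bar\pi$ has finite entropy. Set $\pi^t=(1-t)\pi+t\bar\pi$ for $t\in(0,1)$. Partition $\mathbb R$ into finitely many intervals $R$. For $\mu(R)>0$, let $\mu_R=\mu(\cdot\,|\,R)$, and let $\nu_R^t$ and $\bar\nu_R$ be the laws of $Y$ given $X\in R$ under $\pi^t$ and $\bar\pi$.

The chain rule gives $\mathsf I(\mu_R,\bar\nu_R)<\infty$, and we have $u_{\nu^t_R}-u_{\mu_R}\ge t(u_{\bar\nu_R}-u_{\mu_R})$. By Lemma 6.1, there are plans $\pi_R\in\mathrm{MT}(\mu_R,\nu_R^t)$ of finite entropy. The plan $\sum_R\mu(R)\pi_R$ belongs to $\mathrm{MT}(\mu,\nu)$ and has finite entropy by (2.1). It agrees with $\pi^t$ on all Borel sets of the form $R\times B$. Hence it converges weakly to $\pi^t$ as the mesh of the partition tends to zero on bounded sets. Letting $t\to0$ proves density. The remaining claims follow from the compactness of $\mathrm{MT}(\mu,\nu)$. ∎

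In the plane, a choice made in one region can propagate through infinitely many others and force infinite entropy.

**Theorem 6.3 (failure in higher dimension).** *For every $d\ge2$, there are compactly supported $\mu\preceq\nu$ and a smooth bounded cost $c$ such that* (P) *is solvable for all $\gamma>0$, but*
$$
\lim_{\gamma\to0}\min F_\gamma>\min F_0 .
$$

*Proof.* It suffices to treat $d=2$. We construct finite measures of equal mass, since normalizing them does not affect the argument.

*The marginals.* For $k\ge0$, let $s_k=(-1)^k/(k+1)$ and $v_k=(s_k,s_k^2)$. For $k\ge1$, let $T_k$ be the triangle with vertices $v_{k-1},v_k,v_{k+1}$. The line through $v_k$ and $v_{k+1}$ has $T_1,\dots,T_k$ on one side and all other triangles on the other. It meets them only in the segment $[v_k,v_{k+1}]$.

For nonzero $p\in[0,\infty)^3$, let $[p]_k$ be the atom of mass $2^{-k}(p_1+p_2+p_3)$ at the point of $T_k$ whose barycentric coordinates are proportional to $p$. If $p$ is a sum of such vectors, then $[p]_k$ can be split into the corresponding atoms by a martingale step.

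Put $n_k=2^{2^k}$ and $\varepsilon_k=1/n_k$. For $i=1,\dots,n_k$, set
$$
g_{k,i}=\varepsilon_k\bigg(2,\ \frac{17^{i}}{\sum_{j=1}^{n_k}17^{j}},\ \frac{17^{-i}}{\sum_{j=1}^{n_k}17^{-j}}\bigg),\qquad\text{so that}\qquad\sum_ig_{k,i}=(2,\varepsilon_k,\varepsilon_k).
$$
Let $b=(0,1,\frac12)$ and $h_k=b+\sum_ig_{k,i}$. The atom $[b]_k$ sits at a point $y_k$ on the common edge of $T_k$ and $T_{k+1}$, and it equals $[(2,1,0)]_{k+1}$. Define
$$
\mu=\sum_{k\ge1}\Big([h_k]_k+\sum_i[g_{k,i}]_k\Big),
$$
$$
\nu=\sum_{k\ge1}\Big([b]_k+\sum_i[g_{k,i}]_k+2^{-k}\big(2\delta_{v_{k-1}}+\varepsilon_k\delta_{v_k}+\varepsilon_k\delta_{v_{k+1}}\big)\Big).
$$
We call $[h_k]_k$ the large atom and the $[g_{k,i}]_k$ the small atoms of $T_k$. They sit at distinct interior points of $T_k$, as the ratios of their first two coordinates show.

*Two plans.* The plan $\pi^0$ splits each large atom into $[b]_k+\sum_i[g_{k,i}]_k$ and each small atom of $\mu$ between the vertices of its triangle. Let $W$ record the triangle of $X$ and whether $X$ is the large atom. Then $H(W)<\infty$ and $I(X;Y\,|\,W)\le\log3$. By (2.1), $\pi^0$ has finite entropy, so (P) is solvable.

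The plan $\pi^1$ leaves all small atoms in place and splits $[h_1]_1$ between the vertices of $T_1$. For $k\ge2$, it splits $[h_k]_k$ into
$$
[b]_{k-1}+2^{-k}\big(\varepsilon_k\delta_{v_k}+(\tfrac12+\varepsilon_k)\delta_{v_{k+1}}\big).
$$
The terms containing $\varepsilon_k$ match those in $\nu$, and the remaining mass at $v_j$ is $2^{-j}$ in both cases. Hence $\pi^1\in\mathrm{MT}(\mu,\nu)$.

*Constraints on an arbitrary plan.* Let $(X,Y)\sim\pi\in\mathrm{MT}(\mu,\nu)$, and let $\ell\neq0$ be an affine function vanishing at $v_k$ and $v_{k+1}$. Then $|\ell|$ is affine on every triangle, so the plan $\pi^0$ shows that $\int|\ell|\,d(\nu-\mu)=0$. Consequently $\mathbb E[|\ell(Y)|-\operatorname{sgn}(\ell(X))\ell(Y)]=0$, and no mass crosses the line $\{\ell=0\}$. It follows that mass starting in $T_k$ stays in $T_k$.

Barycentric coordinates are affine and nonnegative on $T_k$. So if an atom $[p]_k$ of $\mu$ supplies the fractions $f_1,f_2,\dots$ of distinct atoms $[q^1]_k,[q^2]_k,\dots$ of $\nu$, then
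$$
\sum_jf_j\,q^j\le p\qquad\text{in each coordinate}.\tag{6.1}
$$
Let $t_k$ be the fraction of $[b]_k$ supplied from $T_{k+1}$. The rest is supplied from $T_k$. For $k\ge2$, sum the second coordinate of (6.1) over all atoms of $\mu$ in $T_k$. This gives $t_{k-1}+(1-t_k)+\varepsilon_k\le1+2\varepsilon_k$, that is,
$$
t_k\ge t_{k-1}-\varepsilon_k.\tag{6.2}
$$

*Plans with $t_1\ge\frac12$ have infinite entropy.* Suppose $t_1\ge\frac12$, and let $k\ge2$. Since $\sum_{j\ge2}\varepsilon_j<\frac14$, (6.2) gives $t_{k-1}-\varepsilon_k\ge\frac14$. By the second coordinate of (6.1), the small atoms of $T_k$ together supply at most the fraction $\varepsilon_k$ of $[b]_{k-1}=[(2,1,0)]_k$. The large atom therefore supplies at least a quarter of it. By the first coordinate, the fraction of $[g_{k,j}]_k$ supplied by the large atom is then at most $\frac34$ on average over $j$.

By the second and third coordinates, the $i$th small atom supplies at most the fraction $17^{-|i-j|}$ of the $j$th. These bounds sum to at most $\frac18$ over $i\ne j$. On average over $j$, a fraction of at least $\frac18$ of the $j$th small atom thus stays in place.

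Let $\Delta_k$ be the set of pairs $(x,x)$ where $x$ is the location of a small atom of $T_k$. Each small atom has mass between $2\cdot2^{-k}\varepsilon_k$ and $4\cdot2^{-k}\varepsilon_k$, so
$$
\pi(\Delta_k)\ge2^{-k-2},\qquad(\mu\otimes\nu)(\Delta_k)\le16\cdot4^{-k}/n_k .
$$
For $f=\sum_{k=2}^M(\log n_k)\mathbf 1_{\Delta_k}$, we have $\int f\,d\pi\ge\frac14(M-1)\log2$, while $\int e^fd(\mu\otimes\nu)$ is bounded in $M$. By (2.2), $\pi$ has infinite entropy.

*The cost.* The atoms accumulate only at the origin. We can therefore choose a smooth compactly supported $c\ge0$ that equals $1$ on $(T_1\cap\operatorname{supp}\mu)\times\{y_1\}$ and $0$ on the rest of $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Then $F_0(\pi)=(1-t_1)\,\nu\{y_1\}$. This vanishes for $\pi^1$ and exceeds $\nu\{y_1\}/2$ for every plan of finite entropy. ∎

*Remark 6.4.* The combined smoothing and regularization of [9, Sec. 5] removes this gap. Let $\xi$ be uniform on the unit ball and independent of $(X,Y)$, and replace $\nu$ by the law of $Y+\delta\xi$. For any martingale plan $(X,Y)$, the pair $(X,Y+\delta\xi)$ is feasible for the smoothed problem. As in (5.2), its mutual information is at most $I(Y;Y+\delta\xi)\le d\log(1/\delta)+O(1)$. It is therefore a recovery sequence if $\gamma,\delta\to0$ with $\gamma\log\delta\to0$. The lower bound holds because the entropy is nonnegative and, by uniform integrability, limits of feasible plans lie in $\mathrm{MT}(\mu,\nu)$.

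## 7 Conclusion

Entropically regularized martingale transport is solvable precisely when the transport can pass through a discrete measure of finite Shannon entropy. Conditioning on the intermediate point gives a countable mixture of product measures, which takes over the role of the product plan in the classical theory. On the line, and for targets in $L\log L$, the condition reduces to the finiteness of one logarithmic integral. Solvability guarantees the correct limit for vanishing regularization on the line, but not in the plane.

Two quantitative questions remain open. For $d\ge3$ we have not determined the optimal factor in (3.3); for large $d$ it lies between $\sqrt{d/8}$ and $\lceil d/2\rceil$. We also do not know whether the logarithmic term can be replaced by a constant for $d=2$, as it can for $d=1$.
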